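# The reach of the Support Vector Graph: exact search for unseen queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The Support Vector Graph (SVG) of Tepper and Willke chooses the out-edges of each node by training a kernel classifier on the indexed vectors. Its guarantees cover only queries that are themselves indexed. In this work, we ask whether these classifiers generalize, and we show that with the Gaussian kernel they do. On any $n$ vectors in any dimension, greedy search on an SVG of bandwidth $\sigma$ and out-degree at most $\Delta$ finds the exact nearest neighbor of every query closer than $\sigma\ln(n/\Delta)/\sqrt{8\ln(n+1)}$ to the data. This radius is asymptotically sharp, including the constant. On $e^{\alpha d}$ random unit vectors, the SVG answers a fresh query exactly with high probability, for every $\alpha$ and every bandwidth $\sigma=c/\sqrt d$. We also find the exact exponent of its out-degree, which for $n\ge1.74^d$ is never below that of the Delaunay graph. Finally, we give planar datasets on which the SVG has $\Omega(n^2)$ edges at every bandwidth, refuting the claim that it is a subgraph of the Delaunay graph.

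## 1 Introduction

Many vector search systems answer a query by walking greedily on a graph whose nodes are the database vectors (Fu et al., 2019; Malkov and Yashunin, 2020). The usual formal requirement on such a graph is navigability: the walk must succeed when the query is one of the indexed vectors. Real queries are almost never indexed vectors.

Tepper and Willke (2025) obtained navigable graphs from machine learning. Their SVG connects each node to the support vectors of a classifier that separates it from the other nodes. To prove navigability, they impose a budget $\|s\|_2^2\le 1/n$ on the weights of each classifier. From this viewpoint, navigability says that the training error is zero.

In this work, we study the test error. We show that the budget creates a margin, and we determine both its size and its cost in edges. Our contributions are the following (proofs are in the appendix):

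- We prove that the SVG answers every query within an explicit radius of the data exactly. The radius does not depend on the dimension or the diameter, and we give a matching counterexample (Section 3). No positive radius was known.
- We show that the SVG contains every Delaunay edge that has a small empty ball. We also show that the opposite inclusion, stated by Tepper and Willke, fails at every bandwidth (Section 4).
- On random data, we prove that the SVG answers a fresh query exactly, without tuning, and we compute the exponent of its number of support vectors (Section 5).

**Notation.** The indexed vectors $x_1,\dots,x_n\in\mathbb R^d$ are distinct, and $n\ge2$. The out-neighborhood of node $i$ is $\mathcal N_i$. Unless stated otherwise, $K(x,y)=\exp(-\|x-y\|^2/\sigma^2)$. We write $K_{ij}=K(x_i,x_j)$ and $a_+=\max\{a,0\}$.

## 2 Graph indices and unseen queries

Given a query $q$, greedy search moves to the out-neighbor closest to $q$ as long as this strictly decreases the distance. We say that a graph *answers $q$ exactly* if the search ends at a nearest neighbor of $q$ from every entry point.

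Navigability does not imply this property even for queries very close to the data. Suppose that node $i$ reaches $x_t$ only through its neighbor $x_j$, and that $x_t$ is barely on $x_j$'s side of their bisector. Then a slight perturbation of $x_t$ is stuck at $i$.

Known worst-case guarantees therefore build slack into the algorithm. Indyk and Xu (2023) obtain approximate answers from the multiplicative slack in DiskANN's pruning rule. Peng et al. (2023) take a radius as input and design a pruning rule that is exact within it, and Li et al. (2025) combine the two kinds of guarantee. Al-Jazzazi et al. (2025) put the slack in the stopping rule of a beam search. None of these results gives a guarantee for greedy search on the SVG.

### 2.1 From navigability to generalization

**Definition** (Tepper and Willke, 2025). The SVG connects node $i$ to the support of the minimizer of
$$
\min_s\ \tfrac12\sum_{j,k}s_js_kK_{jk}-\sum_js_jK_{ij}
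\quad\text{s.t.}\quad s\ge0,\quad s_i=0,\quad \|s\|_2^2\le 1/n. \tag{1}
$$

Without the budget, this is the non-negative kernel regression of Shekkizhar and Ortega (2019). For the minimizer $s$ at node $i$, define
$$
\mu_i=\sum_ks_k,\qquad \psi_i(y)=\sum_ks_k\frac{K(x_k,y)}{K(x_i,y)} .
$$
The region $\psi_i<1$ is where the decision function of node $i$'s classifier exceeds $-1$.

**Lemma 1.** *There is $Z_i\in[1,n]$, equal to $1$ unless the budget is tight, such that*
$$
Z_is_j=\Big(K_{ij}-\sum_{k\ne j}s_kK_{kj}\Big)_+\qquad(j\ne i). \tag{2}
$$
*Hence $s_j\le K_{ij}/Z_i$, $\psi_i(x_j)\le1$ for $j\in\mathcal N_i$, and $\psi_i(x_j)\ge1$ for $j\notin\mathcal N_i\cup\{i\}$. Also $\mu_i\le\sqrt{|\mathcal N_i|/n}$. Conversely, a feasible $s$ is the minimizer if $\psi_i(x_j)\ge1$ for all $j\neq i$, with equality on its support.*

If the search for $q$ is stuck at $i$, then $\psi_i(q)\le\mu_i$. In a sparse SVG, this is far below the value of $\psi_i$ at any non-neighbor. How large is this gap when measured in distance? Is it enough for a typical query? How many edges does it cost? The next three sections answer these questions.

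## 3 The reach of the SVG

A bound on the gradient of $\ln\psi_i$ gives a radius that shrinks with the diameter of the data. To avoid this loss, we show that the weights have Gaussian tails in every direction. The inequality depends neither on the dimension nor on the number of support vectors.

**Lemma 2.** *For every node $i$ and unit vector $e$, with $a_j=\langle x_j-x_i,e\rangle/\sigma$,*
$$
\sum_{j:\,a_j\ge0}s_j^2\exp(2a_j^2)\le1 .
$$

Combining this inequality with the budget gives our first main result.

**Theorem 3.** *Suppose that the SVG has out-degree at most $\Delta<n$, and let*
$$
\tau=\frac{\sigma\ln(n/\Delta)}{\sqrt{8\ln(n+1)}} .
$$
*The SVG answers exactly every query $q$ with $r=\min_j\|q-x_j\|<\tau$. From the entry point $x$, the number of moves is at most*
$$
1+\frac{2\|q-x\|^2}{(1-r/\tau)\,\sigma^2\ln(n/\Delta)} .
$$

The radius can be read off the finished index. When $\Delta=n^{o(1)}$, it covers every query that has kernel value at least $n^{-1/8+o(1)}$ with some indexed vector. Just beyond this radius, no approximation guarantee survives.

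**Theorem 4.** *For all integers $3\le\Delta<n$ and all $\sigma,H>0$, there are $n$ vectors whose SVG has out-degree at most $\Delta$, and a query $q$ with*
$$
\min_j\|q-x_j\|\le\frac{\sigma\ln(24n/\Delta)}{\sqrt{8\ln(n+1)}},
$$
*such that greedy search from some entry point ends at distance at least $H$ from $q$.*

The ratio between the two radii tends to $1$ whenever $\Delta=o(n)$.

### 3.1 Inner-product similarity

The gradient bound alone already says something about inner-product search, where Tepper and Willke prove exact recovery for indexed queries under dominance assumptions.

**Proposition 5.** *Let the data have diameter $D$, and suppose that the SVG built with the kernel $\exp(\langle x,y\rangle/\sigma^2)$ has out-degree at most $\Delta<n$. Suppose that a maximizer of $\langle q,x_j\rangle$ is at distance less than $\sigma^2\ln(n/\Delta)/(2D)$ from the ray $\{cq:c\ge0\}$. Then greedy inner-product search returns a maximizer from every entry point.*

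## 4 Connecting SVG to the Delaunay graph

Call a closed ball *empty for $\{i,j\}$* if $x_i$ and $x_j$ lie on its boundary and it contains no other indexed vector. The pairs that have an empty ball form the Delaunay graph. Tepper and Willke state, with a proof sketch, that the Gaussian SVG is a subgraph of it. Theorem 3 gives an inclusion in the other direction.

**Corollary 6.** *If $\{i,j\}$ has an empty ball of radius less than $\tau$, then $j\in\mathcal N_i$ and $i\in\mathcal N_j$.*

On well-sampled data, a sparse SVG can have a radius that covers the whole domain.

**Theorem 7.** *Let $n$ exceed an absolute constant, and let the data lie in a convex set $\Omega$. Suppose that every point of $\Omega$ is within distance $R$ of the data, and that every ball of radius $7R$ contains at most $N\le n^{1/4}$ indexed vectors. For $\sigma=4R/\sqrt{\ln n}$, the SVG has out-degree at most $N$ and answers every query in $\Omega$ exactly. It contains every Delaunay edge with an empty ball centered in $\Omega$.*

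For example, $N$ is constant for a grid of fixed dimension. Without a sampling assumption, no choice of bandwidth need be sparse.

**Theorem 8.** *For every $n\ge6$, there are $n$ points in general position in the plane whose SVG has at least $\lfloor(n-2)/4\rfloor^2$ edges for every $\sigma>0$.*

A planar Delaunay graph has fewer than $6n$ directed edges, so the stated inclusion is false at every bandwidth. For small $\sigma$, our proof uses the halfspace form of the three-point pruning rule, which is due to Shekkizhar and Ortega (2019).

## 5 The SVG on random data

Fix $\alpha,\beta>0$. Let $x_1,\dots,x_n$ and $q$ be independent and uniform on the unit sphere of $\mathbb R^d$, with
$$
n=\lceil e^{\alpha d}\rceil,\qquad \sigma^2=\frac{2}{\beta d},\qquad\text{so that}\qquad K_{ij}=e^{\beta d(\langle x_i,x_j\rangle-1)} .
$$
Here Euclidean and inner-product search coincide. "With high probability" (w.h.p.) refers to $d\to\infty$. Define
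$$
I(\rho)=\alpha+\tfrac12\ln(1-\rho^2),\qquad \rho_0=\sqrt{1-e^{-2\alpha}} .
$$
For $0\le\rho<\rho_0$, about $e^{dI(\rho)}$ vectors have inner product at least $\rho$ with a given one. Nearest neighbors have inner product about $\rho_0$.

Laarhoven (2018) and Prokhorenkova and Shekhovtsov (2020) analyzed near-neighbor graphs on random spherical data. Lu (2026) proved that a graph answering most queries exactly needs degree $e^{d(I(\rho_0^2)-o(1))}$, where $e^{I(\rho_0^2)}=\sqrt{1+\rho_0^2}$. He or she also showed that a nearest-neighbor graph tuned above this degree succeeds. The SVG has no degree parameter, so it could fall on either side of the threshold.

Its position is determined by
$$
F(\gamma)=\max_{0\le\rho\le\rho_0}\{\gamma\rho+I(\rho)\},\qquad
z=\Big(\frac{\alpha+F(2\beta)}2-\beta\Big)_+,
$$
$$
\Gamma(\rho)=F\big(\beta\sqrt{2+2\rho}\big)-\beta(1+\rho)-z .
$$
The function $F$ is the free energy of a random energy model (Derrida, 1981), which Lucibello and Mézard (2024) used for exponential kernel sums. The number $z$ is the exponent of $Z_i$. Informally, $\Gamma(\rho)$ compares the two terms in (2) for a pair with inner product $\rho$, and the edge is present when it is negative.

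**Lemma 9.** *The function $\Gamma$ has a unique root $\rho_*\in(-1,1)$ and is decreasing on $[\rho_*,1]$. Moreover, $\rho_*<\rho_0^2$ for all $\alpha,\beta>0$.*

The last inequality places the SVG on the successful side of Lu's threshold, and leads to our second main result.

**Theorem 10.** *For all $\alpha,\beta>0$, w.h.p. the SVG answers $q$ exactly, in $O_{\alpha,\beta}(1)$ moves.*

Navigability cannot explain this. The monotonic relative neighborhood graph (Fu et al., 2019) is navigable, and its out-degree is at most the kissing number. For large $d$, that number is below $1.33^d$ (Kabatiansky and Levenshtein, 1978). For $\alpha\ge3/4$, this graph is below Lu's threshold and has failing entry points for most queries.

### 5.1 The number of support vectors

Hsu et al. (2021) and Ardeshir et al. (2021) studied when every training point of a linear SVM is a support vector, which requires the dimension to be at least about $n$. For the SVG, we can count the support vectors when the dimension is logarithmic in $n$.

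**Theorem 11.** *Let $E=I(\max\{\rho_*,0\})$. For each fixed node $i$, $\frac1d\ln|\mathcal N_i|\to E$ in probability. For every $\varepsilon>0$, w.h.p. all nodes have out-degree at least $e^{d(E-\varepsilon)}$.*

**Corollary 12.** *Suppose that $\alpha(1+\rho_0)>1$, which holds for $\alpha\ge\ln1.74$. W.h.p., the Delaunay graph has maximum degree at most $(2\rho_0+o(1))^d$. With $\beta_c=\alpha/(2-2\rho_0)$, the exponent of the SVG satisfies*
$$
E>\ln(2\rho_0)\quad\text{for }\beta<\beta_c,\qquad E=\ln(2\rho_0)\quad\text{for }\beta\ge\beta_c .
$$

For large $\alpha$, the best bandwidth thus gives degree about $2^d$, while about $2^{d/2}$ suffices for exact search. When $d\gg\ln n$, all distances are nearly equal and the following bound gives degree $n^{1-o(1)}$.

**Proposition 13.** *If all squared pairwise distances are within a factor $1+\varepsilon$ of each other, then for every $\sigma$ every node has out-degree at least $\min\{n-1,\,n^{1-2\varepsilon}\}$.*

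## 6 Conclusions and future work

The classifiers of the SVG generalize. The budget gives exact search within a sharp radius on arbitrary data, and for almost all queries on random data. The guarantee is expensive: on random data the SVG has exponentially more edges than a tuned nearest-neighbor graph, and in the plane it can have quadratically many.

Our results concern the full SVG. Its degree-constrained variant SVG-L0 loses the inequality $\psi_i\ge1$ at non-neighbors, and we do not know which guarantees it keeps. Theorems 10 and 11 hold for fixed $\beta$, and the upper bound on the degree is for a typical node. The exponent of the maximum degree is open.

## A Proofs for Sections 2 and 3

By rescaling, we take $\sigma=1$ in this appendix.

**Proof of Lemma 1.** The Gaussian Gram matrix of distinct points is positive definite. Thus (1) has a unique minimizer, which is characterized by the KKT conditions. These conditions are (2), with $Z_i=1+2\lambda$ and $\lambda\ge0$ the multiplier of the budget. If $Z_i>1$, the budget is tight, so in all cases
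$$
Z_i^2\le\max\Big\{1,\ n\sum_{j\ne i}K_{ij}^2\Big\}\le n^2. \tag{3}
$$
The bounds on $s_j$ and $\psi_i$ follow from (2), and the bound on $\mu_i$ from Cauchy–Schwarz. The conditions in the converse are (2) with $Z_i=1$. ∎

**Proof of Lemma 2.** Write $x_j-x_i=a_je+b_j$ with $b_j\perp e$. Number the neighbors with $a_j\ge0$ so that $a_1\le a_2\le\cdots$. All sums below run over these neighbors.

Put $c_k=s_k\exp(a_k^2-\|b_k\|^2)$ and $C=\sum_kc_k$. For $k\le j$ we have $2a_ka_j-a_k^2\ge a_k^2$. Hence
$$
1\ge\psi_i(x_j)\ge\sum_{k\le j}s_k\exp\big(2a_ka_j-a_k^2+2\langle b_k,b_j\rangle-\|b_k\|^2\big)\ge\sum_{k\le j}c_k\exp(2\langle b_k,b_j\rangle).
$$
Multiplying by $2c_j$ and summing over $j$ gives
$$
\sum_{j,k}c_jc_k\exp(2\langle b_j,b_k\rangle)+\sum_jc_j^2\exp(2\|b_j\|^2)\le2C .
$$
Since $\exp(t)\ge1+t$, the first sum is at least $C^2+2\|\sum_jc_jb_j\|^2\ge C^2$. The second sum equals $\sum_js_j^2\exp(2a_j^2)$, which is therefore at most $2C-C^2\le1$. ∎

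**Proof of Theorem 3.** Let $x_t=q+re$ be a nearest neighbor, with $\|e\|=1$. Let $i$ be a node that is not a nearest neighbor. If $t\in\mathcal N_i$, the next move reaches a nearest neighbor. Otherwise, put
$$
a_k=\langle x_k-x_i,e\rangle_+,\qquad g=\max_{k\in\mathcal N_i}\frac{K(x_k,q)}{K(x_i,q)} .
$$
Moving $y$ from $q$ to $x_t$ multiplies $K(x_k,y)/K(x_i,y)$ by $\exp(2r\langle x_k-x_i,e\rangle)$. By Lemma 1 and Cauchy–Schwarz,
$$
1\le\psi_i(x_t)\le g\sum_ks_k\exp(2ra_k)\le g\Big(\Delta\sum_ks_k^2\exp(4ra_k)\Big)^{1/2}.
$$

Lemma 2 and the budget give $\sum_ks_k^2\exp(2a_k^2)\le1+1/n$. Let $L=\ln(n+1)$. For $r>0$, let $p=r\sqrt{2/L}$, which lies in $(0,1)$ because $r<\tau$. Using $4ra\le2pa^2+2r^2/p$ and then Hölder's inequality,
$$
\sum_ks_k^2\exp(4ra_k)\le\exp(2r^2/p)\Big(1+\frac1n\Big)^p\Big(\frac1n\Big)^{1-p}
=\frac{\exp(r\sqrt{8L})}n=\frac1n\Big(\frac n\Delta\Big)^{r/\tau}.
$$
For $r=0$, the final bound is the budget itself.

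Thus $g\ge(n/\Delta)^{(1-r/\tau)/2}>1$. The search moves, and its squared distance to $q$ drops by $\ln g$. Both claims follow. ∎

**Proof of Theorem 4.** Let $m=\Delta-2$, and let $e_0,\dots,e_m,f,g$ be orthonormal. Define $a>0$, $b\ge0$ and $c$ by
$$
\exp(2a^2)=2n,\qquad\exp(2b^2)=m,\qquad c=a+\frac{\ln2}{2a}.
$$
The dataset has $\Delta$ *core* points: $p_0=0$, the points $y_k=ae_0+be_k$ for $1\le k\le m$, and $t=ce_0+Hg$. It also has the *padding* points $p_l=laf$ for $1\le l\le n-\Delta$.

*The node $p_0$.* Give weight $A\sqrt{2nm}$ to each $y_k$ and weight $B\sqrt{2n}$ to $p_1$. Then
$$
\psi(y_k)=2n(2m-1)A+B,\qquad\psi(p_l)=mA+(2n)^lB,\qquad\psi(t)=4nmA+B .
$$
The system $\psi(y_k)=\psi(p_1)=1$ has a positive solution, with $A\le1/(2nm)$ and $B\le1/(2n)$. The squared weights sum to $2nm^2A^2+2nB^2\le1/n$. Also $\psi\ge1$ at $t$ and at all padding points. By Lemma 1, the neighbors of $p_0$ are exactly $y_1,\dots,y_m,p_1$.

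*The other core nodes.* Every core point $x$ satisfies $K(x,p_l)=K(x,0)(2n)^{-l^2/2}$. Fix the optimal weights on the core and the multiplier $Z\le n$. For some real $C$, the conditions (2) on the padding weights become
$$
Zs_l=\Big(C(2n)^{-l^2/2}-\sum_{l'\ne l}s_{l'}(2n)^{-(l-l')^2/2}\Big)_+ .
$$
They are the optimality conditions of a strictly convex problem, so they have one solution. Since $Z\le(2n)^{l-1}$ for $l\ge2$, that solution is $s_1=C_+/(Z\sqrt{2n})$ with all other $s_l=0$. The out-degree is at most $(\Delta-1)+1$.

*The padding nodes.* At $p_l$, put equal weights on $p_{l-1}$ and $p_{l+1}$, or a single weight on $p_{l-1}$ if $p_l$ is last. Scale them so that $\psi=1$ at these points. Each weight is at most $(2n)^{-1/2}$, so the budget holds. The function $\psi$ depends only on the $f$-coordinate. It is a multiple of a hyperbolic cosine centered at $p_l$, or a decreasing exponential if $p_l$ is last. Hence $\psi\ge1$ at all other indexed points, and the out-degree is at most $2$.

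*The query.* Take $q=\frac{a^2+b^2}{2a}e_0+Hg$. Then $\|q-y_k\|=\|q\|<\|q-p_1\|$, so a search started at $p_0$ stays there, at distance at least $H$. On the other hand,
$$
\|q-t\|=\frac{a^2-b^2+\ln2}{2a}=\frac{\ln(8n/m)}{\sqrt{8\ln(2n)}} .
$$
The stated bound follows from $m\ge\Delta/3$. ∎

**Proof of Proposition 5.** The KKT conditions give $\psi_i\ge1$ at non-neighbors for this kernel too. Suppose that the search stops at a node $i$ that is not a maximizer. The given maximizer $x_t$ is then a non-neighbor, and $\langle x_k-x_i,q\rangle\le0$ for all $k\in\mathcal N_i$. For every $c\ge0$,
$$
1\le\sum_ks_k\exp\langle x_k-x_i,x_t\rangle\le\sqrt{\Delta/n}\,\exp(D\|x_t-cq\|).
$$
This contradicts the hypothesis. ∎

## B Proofs for Section 4

**Proof of Corollary 6.** Obtain $q$ by moving the center of the ball slightly toward $x_j$. Then $\|q-x_j\|<\tau$, and $x_j$ is the only indexed vector closer to $q$ than $x_i$. By Theorem 3 the search leaves $i$, so $j\in\mathcal N_i$. The other direction is symmetric. ∎

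**Proof of Theorem 7.** We have $\exp(R^2/\sigma^2)=n^{1/16}$. Fix a node $i$. We use the budget for the vectors within $7R$ of $x_i$, and $s_j\le K_{ij}$ for the others. This gives
$$
\mu_i\le\sqrt{N/n}+n^{1-49/16}\le2n^{-3/8}.
$$

Suppose that some $r\in\mathcal N_i$ has $\ell=\|x_r-x_i\|>7R$. There is an indexed vector $x_j=(x_i+x_r)/2+u$ with $\|u\|\le R$, and $j\notin\{i,r\}$. It is the midpoint of $x_r$ and $x_i+2u$. By Cauchy–Schwarz and $\psi_i(y)\le\mu_i/K(x_i,y)$,
$$
\psi_i(x_j)^2\le\psi_i(x_r)\,\psi_i(x_i+2u)\le\mu_in^{1/4}\le\tfrac14
$$
for large $n$. Then (2) gives $s_j\ge K_{ij}/(2n)$, and so
$$
1\ge\psi_i(x_r)\ge\frac{K_{ij}K_{jr}}{2nK_{ir}}
=\frac1{2n}\exp\Big(\frac{\ell^2/2-2\|u\|^2}{\sigma^2}\Big)\ge\frac{n^{45/32}}{2n}>1 .
$$

Hence all edges have length at most $7R$, and we may take $\Delta=N$. Then $\tau\ge3R\sqrt{\ln n/(8\ln(n+1))}>R$ for large $n$. Theorem 3 covers every query in $\Omega$. An empty ball centered in $\Omega$ has radius at most $R$, so Corollary 6 applies to it. ∎

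**Proof of Theorem 8.** Let $m=\lfloor(n-2)/4\rfloor$, $M=10m^2$ and $\sigma_0^2=1/(2\ln(2n))$. Start with the following points:

- *sources* $(0,4l)$, for $1\le l\le m$;
- *guards* $(-1,4l+2)$, for $0\le l\le m$;
- *targets* $b_k=(2M^2-k^2,\,2Mk)$, for $1\le k\le m$;
- a *cluster* of $n-3m-1\ge m+1$ copies of $(0,4m+4)$.

Fix a source $a=(0,y)$. Let $S$ consist of all targets and the two guards $a+(-1,\pm2)$. Put $P(x,x')=\langle x-a,x'-x\rangle$.

We claim that $P(x,x')$ is a negative integer for distinct $x,x'\in S$. For two targets,
$$
P(b_j,b_k)=-2M^2(k-j)^2+(k-j)\big(j^2(j+k)-2My\big)<0,
$$
because $2m^3+8mM<2M^2$. For a guard $h\in S$,
$$
P(h,b_k)=-(2M^2-k^2)\pm2(2Mk-y)-5<0 .
$$
Also $P(b_k,h)<0$, because $\|h-a\|<\|b_k-a\|$. Between the two guards, $P=-8$. This proves the claim. In contrast, every point $x'\notin S\cup\{a\}$ has $P(h,x')\ge3$ for the guard $h\in S$ on its side.

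Now perturb the points into general position. Keep the perturbation small enough that, for every source, these values of $P$ keep their signs and have magnitude at least $1/2$. Also keep $\|x-a\|\ge1$ for $x\in S$, and keep the diameter of the cluster at most $\sigma_0/2$.

*Case $\sigma\le\sigma_0$.* At the source $a$, give each $x\in S$ the weight $w_xK(a,x)$. Then
$$
\psi(x')=\sum_{x\in S}w_x\exp\big(2P(x,x')/\sigma^2\big).
$$
The equations $\psi=1$ on $S$ read $w=\mathbf 1-Tw$, where $T$ has entries in $[0,(2n)^{-2}]$. This map is a contraction of $[1/2,1]^S$, so it has a fixed point there. The resulting weights satisfy the budget, and $\psi\ge(2n)^2/2\ge1$ at all indexed points outside $S\cup\{a\}$. By Lemma 1, the neighborhood of $a$ is $S$. The sources thus have at least $m^2$ edges.

*Case $\sigma\ge\sigma_0$.* A cluster node $i$ that is adjacent to the whole cluster has out-degree at least $m$. If it misses a cluster point $r$, Lemma 1 gives
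$$
\exp(-1/4)\le K_{ir}\le\sum_ks_kK_{kr}\le\sqrt{|\mathcal N_i|/n},
$$
and again $|\mathcal N_i|\ge m$. The cluster thus has at least $m^2$ edges. ∎

## C Proofs for Section 5

### C.1 The threshold

The maximum defining $F(\gamma)$ is attained at
$$
T(\gamma)=F'(\gamma)=\min\Big\{\rho_0,\ \frac{2\gamma}{1+\sqrt{1+4\gamma^2}}\Big\}.
$$
The second expression is the inverse of the convex function $\rho/(1-\rho^2)$. So $T$ is concave and nondecreasing, with $0<T(\gamma)\le\gamma$ for $\gamma>0$. The function $F$ is convex and not affine on $[0,2\beta]$, and $F(0)=\alpha$. Therefore
$$
\nu:=z+\beta-F(\beta)\ge\tfrac12\big(F(0)+F(2\beta)\big)-F(\beta)>0 .
$$

**Proof of Lemma 9.** With $w=\sqrt{2+2\rho}$, we have $\Gamma'(\rho)=\beta T(\beta w)/w-\beta$. This is bounded and nonincreasing, so $\Gamma$ is Lipschitz and concave. Since $F(2\beta)<\alpha+2\beta$, we have $z<\alpha$. Hence
$$
\Gamma(-1)=\alpha-z>0,\qquad\Gamma(1)=F(2\beta)-2\beta-z\le z-\alpha<0 .
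$$
This proves the first claim.

For the second, put $t=\rho_0^2$, $w=\sqrt{2+2t}$ and $\theta=T(\beta w)\in(0,\rho_0]$. Define
$$
A=1+t-w\theta,\qquad B=(w-1)\theta-t .
$$
Since $w\rho_0=\sqrt{2t(1+t)}\le(1+3t)/2$, we have $A\ge(1-t)/2$.

Suppose that $\Gamma(t)=I(\theta)-\beta A-z\ge0$. From $z\ge0$ we get $I(\theta)\ge\beta A$. From $z\ge\frac12(\alpha+I(\theta))-\beta(1-\theta)$ we get $\beta B\ge\frac12(\alpha-I(\theta))\ge\theta^2/4$. Thus $B>0$ and
$$
I(\theta)B\ge(1-t)\theta^2/8. \tag{4}
$$
As $B>0$ and $w<2$, we have $\theta>t$. So $I(\theta)\le I(t)=\frac12\ln(1+t)\le t/2$.

Next, $w\le(3+t)/2$ gives
$$
(1-t)(\theta-t)-B\ge\tfrac12\theta(1-3t)+t^2 .
$$
The right side is affine in $\theta$. It equals $t^2$ at $\theta=0$ and $\frac12\rho_0(1-\rho_0)^2(1+2\rho_0)$ at $\theta=\rho_0$, so it is positive. Hence
$$
I(\theta)B<\tfrac12(1-t)\,t(\theta-t)\le(1-t)\theta^2/8,
$$
which contradicts (4). Therefore $\Gamma(\rho_0^2)<0$. ∎

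### C.2 Witnesses

From now on, $\eta>0$ is a small constant and $d$ is large. Constants hidden in $O(\eta)$ depend only on $\alpha$ and $\beta$. We use two standard facts.

**(F1)** For fixed $\rho\in[0,1)$ and a unit vector $y$, the cap $\{x:\langle x,y\rangle\ge\rho\}$ has measure $e^{d(I(\rho)-\alpha+o(1))}$. The projection of a uniform unit vector onto a plane has density $\frac{d-2}{2\pi}(1-\|u\|^2)^{(d-4)/2}$. Given this projection, the orthogonal component has a uniform direction.

**(F2)** Consider a class of sets of VC dimension $V$. With probability at least $1-1/n$, every set $A$ in the class contains between $\frac12n\Pr(A)-O(V\ln n)$ and $2n\Pr(A)+O(V\ln n)$ sample points. This follows from the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). We apply it to intersections of at most five halfspaces, for which the additive error is $O(d^2)$.

Cut $[0,\rho_0]$ into intervals of length at most $\eta$ and apply both facts. W.h.p., for all unit vectors $y$ and all $\gamma\in[0,2\beta]$,
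$$
\sum_{k:\ \langle x_k,y\rangle\le\rho_0+2\eta}e^{\gamma d\langle x_k,y\rangle}\le e^{d(F(\gamma)+O(\eta))}, \tag{5}
$$
and only $e^{o(d)}$ indices have $\langle x_k,y\rangle\ge\rho_0$.

The terms omitted from (5) require separate treatment. Given a node $i$ and an index $j\ne i$, call $k\notin\{i,j\}$ a *partner* of $j$ if
$$
\langle x_k,x_j\rangle>\rho_0+\eta\qquad\text{or}\qquad
\Big\langle x_k,\frac{x_i+x_j}{\|x_i+x_j\|}\Big\rangle>\rho_0+\eta .
$$
Given $x_i$ and $x_j$, the expected number of partners is at most $e^{-cd}$, where $c=c(\eta)>0$.

A *frame* is a pair $(i,y)$ with $y\in\{q\}\cup\{x_r:r\ne i\}$. Let $\xi$ be the normalized component of $y$ orthogonal to $x_i$. In this frame, we identify $u=(u_1,u_2)$ with $u_1x_i+u_2\xi$. We write $x_j^\perp$ for the component of $x_j$ orthogonal to $x_i$ and $\xi$. An index $j\neq i$ is a *witness for $u$* if

- $\|x_j-x_j^\perp-u\|\le\eta$, and
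- every partner $k$ of $j$ satisfies $\langle x_k,x_j^\perp\rangle\le\eta$.

**Lemma 14.** *Fix $u$ with $0<\|u\|\le\rho_0$. W.h.p., every frame has at least $e^{dI(\|u\|)}$ witnesses for $u$.*

*Proof.* Fix a closed square $Q$ that lies within distance $\eta$ of $u$ and inside the open disk of radius $\|u\|$. In a given frame, let $J$ be the set of indices whose projection lies in $Q$. Let $M$ be $n$ times the probability that a uniform unit vector projects into $Q$. By (F1), $M\ge e^{d(I(\|u\|)+c')}$ for some $c'>0$. In particular, $M$ is exponentially large.

By (F1) and (F2), w.h.p. two properties hold in all frames. First, $|J|\ge M/3$. Second, uniformly over unit vectors $x$, only $o(M)$ indices $j\in J$ have $\langle x,x_j^\perp\rangle>\eta$.

Suppose that at least $M/6$ indices of $J$ are not witnesses. Pair each with one partner that violates the second witness condition. Such a partner is never the index of $y$, because $\langle y,x_j^\perp\rangle=0$. By the second property, each index occurs in $o(M)$ of these pairs. For any constant $L$, we can thus form at least $(M/7)^L$ sequences of $L$ disjoint pairs.

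Given $x_i$ and $y$, disjoint pairs of other indices are independent. So the expected number of sequences of $L$ disjoint pairs $(j,k)$ of such indices, with $j\in J$ and $k$ a partner of $j$, is at most $(Me^{-cd})^L$. By Markov's inequality, this number reaches $(M/7)^L$ with probability at most $(7e^{-cd})^L$.

Choose $L>2\alpha/c$ and take a union bound over the $n^2$ frames. W.h.p., every frame has at least $M/6$ witnesses. ∎

### C.3 The weights

**Lemma 15.** *There is $\kappa=\kappa(\alpha,\beta)>0$ such that, w.h.p., all nodes satisfy $Z_i\ge e^{d(z-O(\eta))}$ and $\mu_i\le e^{-\kappa d}$. For each fixed node, w.h.p. $Z_i\le e^{d(z+O(\eta))}$.*

*Proof.* Let $t=T(2\beta)$, and let $j$ be a witness for $(t,0)$ in the frame $(i,q)$. Every $k\notin\{i,j\}$, partner or not, has $\langle x_k,x_j\rangle\le\rho_0+2\eta$. Cauchy–Schwarz, the budget and (5) give
$$
\sum_{k\ne j}s_kK_{kj}\le n^{-1/2}e^{d(F(2\beta)/2-\beta+O(\eta))}
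\le K_{ij}\,e^{d((I(t)-\alpha)/2+O(\eta))}\le K_{ij}/2,
$$
because $I(t)<\alpha$. By (2), $s_j\ge K_{ij}/(2Z_i)$. Summing the squares over the witnesses,
$$
1/n\ge e^{d(F(2\beta)-2\beta-O(\eta))}/Z_i^2 .
$$
Together with $Z_i\ge1$, this proves the lower bound on $Z_i$.

By (5) and $s_k\le K_{ik}/Z_i$, the indices with $\langle x_k,x_i\rangle\le\rho_0$ contribute at most $e^{d(-\nu+O(\eta))}$ to $\mu_i$. There are $e^{o(d)}$ other indices, each of weight at most $n^{-1/2}$. So $\kappa=\frac12\min\{\nu,\alpha/2\}$ works.

Finally, for a fixed $i$, w.h.p. no $k\ne i$ has $\langle x_k,x_i\rangle>\rho_0+\eta$. Then (3) and (5) give the upper bound on $Z_i$. ∎

Combining Lemma 15 with (5) and $s_k\le K_{ik}/Z_i$, w.h.p. all pairs $i\ne j$ satisfy
$$
\sum_{\substack{k\ne j\\ k\text{ not a partner of }j}}s_k\frac{K_{kj}}{K_{ij}}\le e^{d(\Gamma(\langle x_i,x_j\rangle)+O(\eta))}. \tag{6}
$$

For unit data, $\psi_i(y)=\sum_ks_ke^{\beta d\langle x_k-x_i,y\rangle}$ at every $y\in\mathbb R^d$. Since $\langle x_k-x_i,x_i\rangle\le0$, Hölder's inequality gives
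$$
\psi_i(ay+bx_i)\le\psi_i(y)^a\mu_i^{1-a}\qquad(0\le a\le1,\ b\ge0). \tag{7}
$$

**Lemma 16.** *Fix $\kappa'>0$ and $u$ with $u_1>\rho_*$ and $0<\|u\|\le\rho_0$. For all small enough $\eta$, w.h.p. the following holds in every frame. If $\psi_i(u)\le e^{-\kappa'd}$, then every witness $j$ for $u$ has $s_j\ge K_{ij}/(2Z_i)$.*

*Proof.* By (2), it suffices to show that $\sum_{k\ne j}s_kK_{kj}/K_{ij}\le1/2$. By (6), the non-partners contribute at most $e^{d(\Gamma(u_1)+O(\eta))}=o(1)$. Each partner $k$ of a witness satisfies
$$
\langle x_k-x_i,x_j\rangle\le\langle x_k-x_i,u\rangle+3\eta .
$$
So the partners contribute at most $e^{3\beta\eta d}\psi_i(u)=o(1)$. ∎

### C.4 Search and out-degree

**Proof of Theorem 10.** We treat the nodes near $q$ and the nodes far from $q$ separately, as Lu (2026) does for near-neighbor graphs. For a small $\varepsilon>0$, let
$$
B=\{j:\langle x_j,q\rangle\ge\rho_0-\varepsilon\}.
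$$
W.h.p. $B$ is nonempty, and then it contains the nearest neighbor.

*The set $B$ is a clique.* By Lemma 9, we can fix $\rho'\in(\rho_*,\rho_0^2)$. Fix $\eta$ so small that the right side of (6) is $o(1)$ whenever $\langle x_i,x_j\rangle\ge\rho'$. By (2), every such pair without a partner is an edge.

Condition on $i,j\in B$. Then $\langle x_i,x_j\rangle\ge(\rho_0-\varepsilon)^2-|\langle\zeta,\zeta'\rangle|$, where $\zeta,\zeta'$ are independent uniform unit vectors orthogonal to $q$. So the probability that the pair has a partner, or has inner product below $\rho'$, is at most $e^{-c''d}$. Here $c''>0$ does not depend on $\varepsilon$, once $\varepsilon$ is small.

The expected number of pairs in $B$ is $e^{2d(I(\rho_0-\varepsilon)+o(1))}$. Since $I(\rho_0)=0$, we can fix $\varepsilon$ with $2I(\rho_0-\varepsilon)<c''$. Then w.h.p. all ordered pairs in $B$ are edges.

*Every other node makes constant progress.* Let $\omega_0=\arccos\rho_0$, and let $u=\rho_0(\cos\omega_0,\sin\omega_0)$. Then $u_1=\rho_0^2>\rho_*$ and $\|u\|=\rho_0$.

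For $i\notin B$, let $\omega$ be the angle between $x_i$ and $q$. W.h.p., all these angles satisfy $-(1+\rho_0)/2\le\cos\omega<\rho_0-\varepsilon$. Hence, in the frame $(i,q)$, we have $u=aq+bx_i$ with $b\ge0$ and $0\le a\le C$ for a constant $C$. We can also fix $\delta>0$ such that $C\beta\delta\le\kappa/2$ and $\sin\omega_0\sin(\omega-\omega_0)\ge2\delta$ for all these angles.

Suppose that all $k\in\mathcal N_i$ have $\langle x_k-x_i,q\rangle\le\delta$. Then
$$
\psi_i(u)\le\mu_ie^{C\beta\delta d}\le e^{-\kappa d/2}.
$$
Apply Lemmas 14 and 16 with a new, smaller $\eta<\delta$. They give a witness $j\in\mathcal N_i$, and
$$
\langle x_j,q\rangle\ge\cos\omega_0\cos(\omega-\omega_0)-\eta
=\cos\omega+\sin\omega_0\sin(\omega-\omega_0)-\eta>\langle x_i,q\rangle+\delta .
$$
This is a contradiction. So the search enters $B$ within $2/\delta$ moves, and at most one more move reaches the nearest neighbor. ∎

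**Proof of Theorem 11.** *Lower bound.* Take $u=(\max\{\rho_*,0\}+\varepsilon,\,0)$. By Lemma 9, $\|u\|\le\rho_0$ for small $\varepsilon$. By (7), $\psi_i(u)\le\mu_i\le e^{-\kappa d}$. Lemmas 14 and 16 then give every node at least $e^{dI(\|u\|)}$ neighbors. Let $\varepsilon\to0$.

*Upper bound.* If $\rho_*\le0$, then $E=\alpha$ and there is nothing to prove. Otherwise, fix a node $i$ and $\varepsilon\in(0,\rho_*)$. We show that w.h.p. every neighbor $r$ has $|\langle x_i,x_r\rangle|>\rho_*-\varepsilon$. By (F1) and (F2), this leaves at most $e^{d(I(\rho_*-\varepsilon)+o(1))}$ neighbors.

Suppose that $r\in\mathcal N_i$ has $\rho=\langle x_i,x_r\rangle$ with $|\rho|\le\rho_*-\varepsilon$. In the frame $(i,x_r)$, let $y_*=(\rho_*,\sqrt{1-\rho_*^2})$. Then $y_*=ax_r+bx_i$, where
$$
a=\sqrt{\frac{1-\rho_*^2}{1-\rho^2}},\qquad b=\rho_*-a\rho\ge0 .
$$
The number $a$ is below $1$ by an amount bounded from below in terms of $\varepsilon$. Since $\psi_i(x_r)\le1$, inequality (7) gives
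$$
\psi_i(y_*)\le e^{-\kappa'd}, \tag{8}
$$
where $\kappa'\in(0,\kappa]$ does not depend on $\eta$ or $r$.

Let $w=\sqrt{2+2\rho_*}$, $\theta=T(\beta w)$ and $u=\frac\theta w(x_i+y_*)$. The coordinates of $u$ do not depend on $r$. We have $\|u\|=\theta\le\rho_0$ and $u_1=\langle u,y_*\rangle=\theta w/2\le\theta$. Using $I(\theta)+\beta u_1\le I(u_1)+\beta u_1\le F(\beta)$,
$$
0=\Gamma(\rho_*)=I(\theta)+2\beta u_1-\beta(1+\rho_*)-z\le\beta(u_1-\rho_*)-\nu .
$$
So $u_1>\rho_*$. Also $\theta/w<1$, so (7) and (8) give $\psi_i(u)\le e^{-\kappa'd}$.

By Lemmas 14 and 16, at least $e^{dI(\theta)}$ witnesses have $s_j\ge K_{ij}/(2Z_i)$. We keep only their terms in $\psi_i(y_*)$ and use the upper bound on $Z_i$ from Lemma 15:
$$
\psi_i(y_*)\ge\frac{e^{dI(\theta)}}{2Z_i}\,e^{\beta d(u_1-\eta-1)}\,e^{\beta d(u_1-\eta-\rho_*)}
\ge e^{d(\Gamma(\rho_*)-O(\eta))}=e^{-O(\eta)d}.
$$
For small $\eta$, this contradicts (8). ∎

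**Proof of Corollary 12.** The hypothesis gives $\alpha>1/2$, so $\rho_0^2>1/2$. Put $\rho_D=2\rho_0^2-1>0$. A direct computation gives $I(\rho_D)=\ln(2\rho_0)$.

By (F1) and (F2), w.h.p. every cap with no data in its interior has angular radius at most $\arccos\rho_0+o(1)$. Delaunay neighbors therefore have inner product at least $\rho_D-o(1)$, and (F2) bounds their number as claimed.

It remains to find the sign of $\Gamma(\rho_D)=F(\gamma\rho_0)-\gamma\rho_0^2-z$, where $\gamma=2\beta$. Let $\gamma_0=1/(1-\rho_0^2)$. The hypothesis says that $\gamma_0<2\beta_c$.

For $\gamma\ge\gamma_0$, we have $T(\gamma)=T(\gamma\rho_0)=\rho_0$. Hence $\Gamma(\rho_D)=-\frac12(\alpha-\gamma(1-\rho_0))_+$. This is negative for $\beta<\beta_c$ and zero otherwise.

For $0<\gamma\le\gamma_0$, we have $-\Gamma(\rho_D)\ge G(\gamma)$, where
$$
G(\gamma)=\tfrac12\big(\alpha+F(\gamma)-\gamma\big)-F(\gamma\rho_0)+\gamma\rho_0^2 .
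$$
The derivative of $G$ is Lipschitz. Almost everywhere, $G''(\gamma)=\frac12T'(\gamma)-\rho_0^2T'(\gamma\rho_0)\le0$, so $G$ is concave. Also $G(0)=0$ and $G(\gamma_0)=\frac12\big(\alpha-\frac1{1+\rho_0}\big)>0$. Thus $G>0$ on $(0,\gamma_0]$.

We conclude that $\rho_*<\rho_D$ for $\beta<\beta_c$, and $\rho_*=\rho_D$ for $\beta\ge\beta_c$. ∎

**Proof of Proposition 13.** Suppose that node $i$ has a non-neighbor $r\ne i$. Let $\Delta=|\mathcal N_i|\ge1$ and $\theta=\ln(n/\Delta)/\ln(n\Delta)\in(0,1]$. By Hölder's inequality and the budget,
$$
\sum_{j\in\mathcal N_i}s_j^{1-\theta}\le\Delta^{(1+\theta)/2}n^{-(1-\theta)/2}=1 .
$$
Lemma 1 gives $K_{ir}\le\sum_js_jK_{jr}\le\sum_{j\in\mathcal N_i}s_j^{1-\theta}K_{ij}^\theta K_{jr}$. So some neighbor $j$ has $K_{ij}^\theta K_{jr}\ge K_{ir}$, that is,
$$
\theta\|x_i-x_j\|^2+\|x_j-x_r\|^2\le\|x_i-x_r\|^2 .
$$
The hypothesis forces $\theta\le\varepsilon$. Hence $\ln(n/\Delta)\le2\varepsilon\ln n$. ∎
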